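# Long-Run Filtering with Learned Reduced-Rank Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral algorithm for Reduced-Rank Hidden Markov Models (RR-HMMs) estimates the distribution of $t$ consecutive observations from $O(t^2)$ samples. In practice its output is run as a recursive filter for far longer than this guarantee covers. We show that the guarantee cannot be extended to such use. We construct a stationary, mixing RR-HMM of rank 21 that meets all the conditions of the algorithm. With probability tending to one over $N$ training samples, the state of its learned filter becomes exactly zero within $\mathrm{poly}(N)$ steps and stays there. Even next-symbol prediction at time $t$ therefore needs $t^{\Omega(1)}$ samples.

The obstruction is arithmetic, and random noise removes it. After a single tiny perturbation of the learned parameters, the same recursion has time-averaged error $\widetilde O(N^{-1/2})$ over every horizon, for every RR-HMM meeting those conditions. For stationary models this holds at each individual time. No positivity or mixing assumption is needed.

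## 1 Introduction

A learned model of a dynamical system is often trained once and then used to track the system indefinitely. Spectral methods make the training step attractive, since they replace local search by a singular value decomposition and a regression. However, the operators they return have entries of both signs. A filter built from these operators can leave the set of valid beliefs, and it is not evident that it will return.

Hsu, Kakade and Zhang [2] (HKZ) proved two guarantees for full-rank HMMs. The first bounds the error in the joint distribution of $t$ observations, with a sample size proportional to $t^2$. The second bounds the error of the filter as $t\to\infty$, but assumes that every transition, together with every observation, has probability at least some $\alpha>0$. Siddiqi, Boots and Gordon [1] (SBG) extended the first guarantee to transition matrices of low rank. For long runs they suggest flooring the normalizer and briefly distrusting the predictions whenever the floor is reached. The positivity assumption is a poor fit for their setting, where a large state space evolves smoothly and many transitions are impossible. We ask whether a long-run guarantee holds without it.

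For the algorithm as stated, it does not. We give one fixed RR-HMM on which the learned filter eventually fails for all but a vanishing fraction of training sets. The learned operators are rational functions of integer counts, and suitable observation sequences make them perform exact binary arithmetic. One such sequence spells out the sampling error and cancels the state against it. The system emits this sequence sooner or later.

We then show that adding continuous noise to the learned parameters, once, makes the filter consistent uniformly over the horizon. The noise may be as small as $\exp(-N^{1/3})$. The recursion needs no clipping, projection or restarts. A short final example shows that this result requires the correct rank. All proofs appear in the Appendices.

## 2 Reduced-Rank Hidden Markov Models

We use the notation of [1]. There are $m$ hidden states and $n$ symbols. The column-stochastic transition matrix is $T=RS$, with $R\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times m}$. The observation matrix is $O\in\mathbb R^{n\times m}$, and the initial distribution is $\pi=R\pi_l$. Define
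$$[P_1]_i=\Pr[x_1=i],\qquad [P_{2,1}]_{ij}=\Pr[x_2=i,x_1=j],\qquad [P_{3,x,1}]_{ij}=\Pr[x_3=i,x_2=x,x_1=j].$$

The *SBG conditions* (Conditions 3–7 of [1]) amount to the following:

- $\pi>0$;
- every column of $R$ has $L_1$ norm at most $1$, and some column has $L_2$ norm at most $\sqrt{k/m}$;
- $P_{2,1}=(OR)(S\operatorname{diag}(\pi)O^{\mathsf T})$ has rank $k$.

We write $\sigma$ for the $k$th singular value of $P_{2,1}$.

### 2.1 An RR-HMM of Rank 21

Our example is a random walk on a labelled directed graph. Let $\Gamma=\{\mathsf a,\mathsf c,\mathsf s,\mathsf d_5,\mathsf d_6,\mathsf d_7\}$. The 21 nodes are $1,\dots,9$ and two nodes $f_x,g_x$ for each $x\in\Gamma$. The 21 symbols are $\mathsf e_1,\dots,\mathsf e_9$ and two symbols $x,\bar x$ for each $x\in\Gamma$. There are 48 edges:

| Label | Edges |
|---|---|
| $\mathsf e_i$, $1\le i\le 9$ | $i\to i+1$, where node 10 means node 1 |
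| $\mathsf e_6$ (one more edge) | $5\to7$ |
| $\mathsf e_7$ (one more edge) | $6\to8$ |
| $\mathsf a$ | $1\to3,\ \ 3\to1,\ \ 3\to4,\ \ 4\to1,\ \ 2\to2$ |
| $\mathsf c$ | $1\to1,\ \ 1\to5,\ \ 2\to2$ |
| $\mathsf d_i$, $i=5,6,7$ | $1\to1,\ \ 2\to2,\ \ i\to2$ |
| $\mathsf s$ | $1\to2,\ \ 2\to1$ |
| each $x\in\Gamma$ (two more edges) | $9\to g_x,\ \ f_x\to8$ |
| $\bar x$, $x\in\Gamma$ | $g_x\to f_x$ |

The walk follows a uniformly random outgoing edge and emits its label. The graph is strongly connected and has loops, so the walk is mixing. We start it in its stationary distribution $\pi_l$.

This is an RR-HMM whose hidden states are the edges. The matrix $S$ sends an edge to its endpoint, $R$ sends a node to the uniform distribution on its outgoing edges, and $O$ reads the label. Thus $m=48$ and $n=k=21$. Remark 8 gives a variant with $m\le n$.

Nodes 1 and 2 act as two registers. The symbol $\mathsf s$ exchanges them, so both can be made to collect the same estimated weights. The two $\mathsf a$-cycles at node 1 can be traversed in either order, which produces an exact factor of two. Nodes 5, 6 and 7 convert sampling error into a negative weight. The remaining nodes stop sampling error from disturbing this structure.

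## 3 Filtering with a Learned RR-HMM

### 3.1 The Algorithm

The algorithm **Learn-RR-HMM**$(k,N)$ of [1] forms empirical estimates $\hat P_1,\hat P_{2,1},\hat P_{3,x,1}$ from $N$ independent triples. It lets $\hat U$ contain the top $k$ left singular vectors of $\hat P_{2,1}$, and returns
$$\hat b_1=\hat U^{\mathsf T}\hat P_1,\qquad \hat b_\infty=(\hat P_{2,1}^{\mathsf T}\hat U)^+\hat P_1,\qquad \hat B_x=\hat U^{\mathsf T}\hat P_{3,x,1}(\hat U^{\mathsf T}\hat P_{2,1})^+ .$$

The *$\tau$-smoothed* algorithm then adds an independent uniform $[-\tau,\tau]$ variable to each entry of $\hat b_1$ and of every $\hat B_x$. We call the results $\tilde b_1$ and $\tilde B_x$. The noise is drawn once, before filtering starts.

### 3.2 Inference and Its Error

For a word $w=x_1\cdots x_s$, write $\hat B_w=\hat B_{x_s}\cdots\hat B_{x_1}$, and likewise for other families of matrices. The filter state $\hat b_t$ is a multiple of $\hat B_{x_{1:t-1}}\hat b_1$, and the prediction is
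$$\widehat{\Pr}[x\mid x_{1:t-1}]=\frac{\hat b_\infty^{\mathsf T}\hat B_x\hat b_t}{\sum_{x'}\hat b_\infty^{\mathsf T}\hat B_{x'}\hat b_t}.$$
This ratio is unchanged when the state is rescaled, so it does not matter whether the normalizer in the state update is floored. The smoothed filter uses $\tilde b_1$ and $\tilde B_x$ in the same formulas.

**Definition 1.** On a test sequence drawn from the true model, independently of training, the *filtering error* at time $t$ is
$$\ell_t=\min\Big\{2,\ \sum_x\big|\widehat{\Pr}[x\mid x_{1:t-1}]-\Pr[x\mid x_{1:t-1}]\big|\Big\}.$$
We set $\ell_t=2$ if the prediction is undefined.

### 3.3 Theoretical Limits and Guarantees

For a fixed model, Theorem 2 of [1] implies that $\mathbb E\ell_t$ is small once $N\gg t^2$. Our main result shows that a polynomial dependence on $t$ is necessary.

**Theorem 2.** *The RR-HMM of Section 2.1 satisfies the SBG conditions. There is a constant $C$ such that, for every $N\ge2$, the output of* Learn-RR-HMM$(21,N)$ *has both of the following properties with probability at least $1-C/\sqrt N$.*

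1. *Some word $w$ of length at most $C\log N$ has positive true probability and satisfies $\hat B_w=0$.*
2. *For every $t$, the state $\hat b_t$ is zero with probability at least $1-2\exp(-t/N^C)$ over the test sequence.*

The two limits therefore do not commute:
$$\lim_{N\to\infty}\mathbb E\ell_t=0\ \text{ for each }t,\qquad\text{while}\qquad \lim_{N\to\infty}\liminf_{t\to\infty}\mathbb E\ell_t=2 .$$
Any guarantee of the form "$\mathbb E\ell_t\le1$ for all $N\ge N_0(t)$" must have $N_0(t)=t^{\Omega(1)}$.

Replacing the undefined prediction by a fixed default still leaves constant error. The true prediction is a point mass at $\mathsf a$ after $\bar{\mathsf a}$ and a point mass at $\mathsf c$ after $\bar{\mathsf c}$, and both symbols occur with positive frequency.

Smoothing removes the dependence on $t$ for every model.

**Theorem 3.** *There is a universal constant $C$ with the following property. Run the $\tau$-smoothed algorithm with rank $k$ on a rank-$k$ RR-HMM satisfying the SBG conditions, where $N\ge3$ and $0<\tau\le1/N$. Put*
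$$\mathcal E=(2n/\sigma)^C\,\frac{(\log N)^{3/2}\log(1/\tau)}{\sqrt N}.$$
*Then $\frac1t\sum_{j=1}^t\mathbb E\ell_j\le\mathcal E$ for every $t$. If the process is stationary, then $\mathbb E\ell_t\le\mathcal E$ for every $t$. Expectations are over the training set, the noise and the test sequence.*

With $\tau=1/N$ the rate is optimal up to logarithms, since estimating the bias of a coin already costs $N^{-1/2}$. The bound does not involve $m$, a mixing time or a smallest transition probability.

The idea of the proof is that a filter can remain wrong only if its unnormalized state keeps shrinking relative to the true likelihood. Along a line through the true parameters, the likelihood ratio is a polynomial that equals one at the truth and grows slowly on a complex disc. Such a polynomial is very small only near its zeros. Theorem 2 shows that integer counts can land on these zeros systematically. Continuous noise cannot.

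The rank in Theorem 3 cannot be overestimated, even by one.

**Proposition 4.** *Let the observations be independent fair coin flips, so that the true rank is one. Run the algorithm with $k=2$, either unsmoothed or with $\tau\le1/N$. There are constants $c,C>0$ such that, for all large $N$, with probability at least $c$ over the training set, $\ell_t\ge1$ for every $t\ge C\log N$ and every test sequence.*

## 4 Related Work

### 4.1 Spectral Learning

The closest earlier result is Theorem 7 of HKZ [2]. It bounds the limiting relative entropy of the spectral filter for full-rank HMMs under the positivity assumption described above. The bounds of SBG [1] and of Foster, Rodu and Ungar [3] deteriorate with the sequence length. We know of no earlier long-run guarantee for the signed recursion without positivity, and of no earlier proof of inconsistency when the model and its rank are correctly specified.

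Zhao and Poupart [4] study negative probabilities and sensitivity to the rank experimentally. Ma and Rodu [5] add a projection step to limit the propagation of errors. Kulesza, Rao and Singh [6] show that too small a rank can cause large errors; Proposition 4 concerns too large a rank.

### 4.2 Filter Stability and Matrix Products

Even-Dar, Kakade and Mansour [7] show that informative observations let a valid approximate model track the true belief. Golowich, Moitra and Rohatgi [8] prove exponential forgetting of the initial belief under such a condition. Our Lemma 10 is a version of these results for signed operators. It uses the contraction of areas, an approach taken from Atar and Zeitouni [9]. Forgetting is not sufficient for our purpose, since Lemma 10 also holds for the example in Theorem 2.

Encoding arithmetic in a matrix product so that it vanishes goes back to Paterson [10]. The additional difficulty here is that the matrix entries are random estimates that we cannot choose. Vanishing products are also known to make Lyapunov exponents discontinuous for singular matrices [11]. Bounding a growth rate from below by complexifying a parameter is Herman's method [12], and Lemma 11 is an averaged form of the classical minimum-modulus estimate [13].

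## 5 Discussion

The smoothed and unsmoothed algorithms obey essentially the same bounds on parameter error, yet only one is consistent in the long run. Thus no argument that uses only the size of the parameter error can give a long-run guarantee under the SBG conditions.

The lower bound concerns the recursion as stated, in exact arithmetic. Rounding may destroy the cancellation, although Theorem 3 does not model rounding. Filters that restart, or that use only a sliding window, are not covered by Theorem 2.

Two questions remain. The exponent in Theorem 2 is large, and we have not determined the best one. The construction also uses a singular transition matrix, and we do not know whether the same failure occurs under the full-rank assumptions of HKZ.

## 6 Appendix I: Proofs

Sections 6.1 and 6.2 prove Theorem 2. Sections 6.3–6.5 prove Theorem 3.

*Norms.* We write $|y|$ for the Euclidean norm of a vector, $\|M\|$ for the spectral norm of a matrix, and $|w|$ for the length of a word.

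### 6.1 The Operators Learned on the Example

Let $\operatorname{out}(q)$ be the set of labels on edges leaving node $q$, and put $\mathsf e_0=\mathsf e_9$. Every edge labelled $\mathsf e_{i-1}$ ends at node $i$, and the edge labelled $\bar x$ ends at $f_x$.

**Lemma 5.** *Every matrix with the same support as $P_{2,1}$ is invertible, and the model satisfies the SBG conditions.*

*Proof.* The columns have the following supports.

- Column $x\in\Gamma$ contains $\bar x$ and no other barred symbol.
- Column $\mathsf e_{i-1}$ has support $\operatorname{out}(i)$. This consists of $\mathsf e_i$, a subset of $\Gamma$, and also $\mathsf e_{i+1}$ when $i\in\{5,6\}$.
- Column $\bar x$ has support $\{x\}$.

Order the columns as $(x)_{x\in\Gamma},\mathsf e_0,\dots,\mathsf e_8,(\bar x)_{x\in\Gamma}$ and the rows as $(\bar x)_{x\in\Gamma},\mathsf e_1,\dots,\mathsf e_9,(x)_{x\in\Gamma}$. The matrix is then lower triangular with nonzero diagonal.

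Strong connectivity gives $\pi>0$. The columns of $R$ are probability vectors, and the column of node 1 has norm $1/\sqrt8\le\sqrt{21/48}$. ∎

Call the sample *complete* if it contains every triple of positive probability. This fails with probability exponentially small in $N$. For a complete sample, the empirical and true moments have the same supports. Since $\hat U$ is a square orthogonal matrix,
$$\hat B_x=\hat U^{\mathsf T}M_x\hat U,\qquad M_x=\hat P_{3,x,1}\hat P_{2,1}^{-1}.$$

Let $v_i$ be column $\mathsf e_{i-1}$ of $\hat P_{2,1}$. Let $J$ be the space of vectors supported on $\Gamma\cup\{\mathsf e_8\}$. It is spanned by $v_8$ and the barred columns of $\hat P_{2,1}$. Write $\equiv$ for equality modulo $J$, and $\#(u)$ for the number of training triples that begin with the word $u$.

**Lemma 6.** *For a complete sample, the following hold.*

1. *The range of $M_{\mathsf e_9}$ lies in $\mathbb Rv_1+J$, and $M_{\mathsf e_2}$ vanishes on $\mathbb Rv_1+J$.*
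2. *For $x\in\Gamma$ we have $M_xJ\subseteq J$. For $x\in\Gamma$ and $1\le i\le7$,*
$$M_xv_i\equiv\sum_{i\to j\text{ labelled }x}\omega(i,x,j)\,v_j,\qquad \omega(i,x,j)=\frac{\#(\mathsf e_{i-1}\,x\,\mathsf e_j)}{\#(\mathsf e_{j-1}\mathsf e_j)}>0,$$
*except that $M_{\mathsf c}v_1$ has two further terms $\gamma_6v_6+\gamma_7v_7$.*

*With probability $1-O(N^{-1/2})$, the sample is complete and $\gamma_6\gamma_7<0$.*

*Proof.* The matrix $M_x$ sends column $y$ of $\hat P_{2,1}$ to column $y$ of $\hat P_{3,x,1}$. Suppose that all edges labelled $y$ end at $q$. Then the latter column has support $\bigcup\operatorname{out}(q')$, where the union is over edges $q\to q'$ labelled $x$. It is zero if there are no such edges.

Every column of $\hat P_{3,\mathsf e_9,1}$ is supported on $\operatorname{out}(1)=\{\mathsf e_1\}\cup\Gamma$. None of the nodes $1,8,f_x$ emits $\mathsf e_2$. This proves the first claim.

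Node 8 emits only $\mathsf e_8$, and each $f_x$ leads only to node 8. Hence $M_xJ\subseteq J$ for $x\in\Gamma$.

Apart from $1\to5$, every $\Gamma$-labelled edge leaving a node $i\le7$ ends at a node $j\le4$. Modulo $J$, such a $v_j$ has the single nonzero coordinate $\mathsf e_j$. Comparing that coordinate gives $\omega(i,x,j)$.

The edge $1\to5$ contributes the coordinates $\mathsf e_5$ and $\mathsf e_6$ to $M_{\mathsf c}v_1$. The coefficients $\gamma_5,\gamma_6,\gamma_7$ of $v_5,v_6,v_7$ therefore solve
$$\begin{aligned}
\gamma_5\,\#(\mathsf e_4\mathsf e_5)&=\#(\mathsf e_9\mathsf c\,\mathsf e_5),\\
\gamma_5\,\#(\mathsf e_4\mathsf e_6)+\gamma_6\,\#(\mathsf e_5\mathsf e_6)&=\#(\mathsf e_9\mathsf c\,\mathsf e_6),\\
\gamma_6\,\#(\mathsf e_5\mathsf e_7)+\gamma_7\,\#(\mathsf e_6\mathsf e_7)&=0 .
\end{aligned}\tag{6.1}$$
In particular $\gamma_5=\omega(1,\mathsf c,5)$, which completes the second claim.

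By (6.1), $\gamma_6\gamma_7<0$ unless
$$\#(\mathsf e_9\mathsf c\,\mathsf e_6)\big/\#(\mathsf e_9\mathsf c\,\mathsf e_5)=\#(\mathsf e_4\mathsf e_6)\big/\#(\mathsf e_4\mathsf e_5).$$
Condition on the counts of all triples other than the two on the left. This fixes the right side and the total $L$ of those two counts. The count $\#(\mathsf e_9\mathsf c\,\mathsf e_5)$ is then $\mathrm{Binomial}(L,1/2)$, and at most one of its values gives equality. That value has probability at most $(L+1)^{-1/2}$. Finally, $L$ is $\mathrm{Binomial}(N,p)$ for a constant $p>0$, so $\mathbb E(L+1)^{-1/2}\le((N+1)p)^{-1/2}$. ∎

Define the words
$$\mathrm{DBL}=\mathsf a^2\mathsf d_5\mathsf a^3\ \mathsf s\ \mathsf a^5\mathsf d_5\ \mathsf s,\qquad \mathrm{ADD}_i=\mathsf c\,\mathsf d_i\ \mathsf s\ \mathsf d_i\mathsf c\ \mathsf s\quad(i=5,6,7).$$
Say that a vector *stores* $r$ if, modulo $J$, it is a positive multiple of $v_1+rv_2$.

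**Lemma 7 (Exact arithmetic).** *Let the sample be complete, and let $v$ store $r$. Then $M_{\mathrm{DBL}}v$ stores $2r$, and $M_{\mathrm{ADD}_i}v$ stores $r+\rho_i$, where*
$$\rho_i=\frac{\gamma_i\,\omega(i,\mathsf d_i,2)}{\omega(2,\mathsf c,2)\,\omega(2,\mathsf d_i,2)}.$$

*Proof.* Each of the words has the form $u\,\mathsf s\,u'\mathsf s$, where $u'$ is a rearrangement of $u$ and neither contains $\mathsf s$. Every letter of $u$ acts on node 2 by a loop. So $M_u$ and $M_{u'}$ multiply $v_2$ by the same number $Q>0$, modulo $J$.

Let $H,K$ be the coefficients of $v_1,v_2$ in $M_uv_1$, and define $H',K'$ from $u'$ in the same way. The other coefficients do not matter, because $M_{\mathsf s}$ kills $v_3,\dots,v_7$.

Without using $\mathsf s$, weight can pass from $v_1$ to $v_2$ only through a letter $\mathsf c$ followed by some $\mathsf d_i$. Hence $K'=0$ in every case. Following the two exchanges gives
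$$M_{u\mathsf su'\mathsf s}(v_1+rv_2)\equiv\omega(1,\mathsf s,2)\,\omega(2,\mathsf s,1)\,\big(HQ\,v_1+H'(K+rQ)\,v_2\big).$$
The new stored value is $(H'/H)(r+K/Q)$.

For DBL we have $K=0$. The word $u$ labels exactly one closed path at node 1: the 2-cycle, the $\mathsf d_5$ loop and the 3-cycle. The word $u'$ labels exactly two, which take the cycles in either order and then the loop. All three paths use the same multiset of edges, so $H'=2H>0$.

For $\mathrm{ADD}_i$ we have $H=H'=\omega(1,\mathsf c,1)\,\omega(1,\mathsf d_i,1)$ and $K=\gamma_i\,\omega(i,\mathsf d_i,2)$. ∎

### 6.2 Proof of Theorem 2

Assume that the sample is complete and that $\gamma_6\gamma_7<0$. Then $\rho_5>0$, and $\rho_i<0$ for one $i\in\{6,7\}$.

*First step: a vanishing product.* Every $\omega$ is a ratio of integers at most $N$. By (6.1), every $\gamma$ is a ratio of integers of absolute value at most $N^3$. So $\rho_5$ and $\rho_i$ are ratios of integers of absolute value at most $N^6$. Hence there are positive integers $A,A'\le N^{12}$ with
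$$A\rho_5+A'\rho_i=0 .$$

Write $A$ and $A'$ in binary, padded to the same length. Build a word $w_0$ by reading the positions from the most significant one. At each position append DBL. Then append $\mathrm{ADD}_5$ if the digit of $A$ is one, and $\mathrm{ADD}_i$ if the digit of $A'$ is one.

The vector $v_1$ stores $0$. By Lemma 7, $M_{w_0}v_1$ stores $A\rho_5+A'\rho_i=0$. Thus $M_{w_0}$ preserves $\mathbb Rv_1+J$. By the first claim of Lemma 6, the word $w=\mathsf e_9\,w_0\,\mathsf e_2$ has $M_w=0$, and so $\hat B_w=0$. Its length is $O(\log N)$.

*Second step: the word can occur.* In the graph, each block DBL or $\mathrm{ADD}_j$ labels a closed path at node 1 and a closed path at node 2. The block $\mathrm{ADD}_5$ also labels the path
$$1\to5\to2\to1\to1\to1\to2 .$$
Since $A\ge1$, this block appears in $w_0$. So $w_0$ labels a path from node 1 to node 2, and $w$ labels a path starting at node 9.

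*Third step: the word occurs soon.* Node 9 is within 20 steps of every node, and every edge has probability at least $1/8$. Put $L=|w|+20$. Whatever the past, the next $L$ symbols contain $w$ with probability at least $8^{-L}$. The probability that $x_{1:t-1}$ avoids $w$ is therefore at most
$$(1-8^{-L})^{t/L-1}\le2\exp\big(-t/(L8^L)\big).$$
We have $L8^L\le N^C$ for a constant $C$. Once $w$ has occurred, the state is zero. ∎

**Remark 8.** The main text of [1] initially assumes $m\le n$. To meet this too, let the hidden state $g_{\mathsf s}\to f_{\mathsf s}$ emit one of 28 copies of $\bar{\mathsf s}$ uniformly, so that $n=m=48$. For a complete sample, the copied rows of $\hat P_{2,1}$ are all supported on column $\mathsf s$, and the copied columns on row $\mathsf s$. So $\hat P_{2,1}$ has rank exactly 21, and its kernel is supported on the copies.

Now take $M_x=\hat U\hat B_x\hat U^{\mathsf T}=\hat U\hat U^{\mathsf T}\hat P_{3,x,1}\hat P_{2,1}^+$. The pseudoinverse sends each uncopied column to its coordinate vector, and each copied column to a vector supported on the copies. The projection $\hat U\hat U^{\mathsf T}$ fixes all vectors supported on unbarred symbols. Lemmas 6 and 7 and the proof above then apply unchanged.

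### 6.3 Preliminaries for the Smoothed Algorithm

Put $\kappa=2/\sigma\ge2$. We write $X\lesssim Y$ if $X\le(n\kappa)^CY$ for a universal constant $C$. Recall that $k\le n$.

Proposition 20 of [1] states that an empirical distribution based on $N$ samples has Euclidean error at least $N^{-1/2}+u$ with probability at most $e^{-Nu^2}$. Put $\epsilon=2\sqrt{\log N/N}$. With probability at least $1-3/N$, each of $\hat P_1$, $\hat P_{2,1}$ and the array $(\hat P_{3,x,1})_x$ has Frobenius error at most $\epsilon$. The other samples contribute at most $6/N$ to the expected error, so we fix a sample with this property. We may assume $\epsilon\le\sigma/4$, since otherwise Theorem 3 is trivial.

Let $A=\hat U^{\mathsf T}P_{2,1}$ and $\hat A=\hat U^{\mathsf T}\hat P_{2,1}$. By Weyl's inequality, both have $k$th singular value at least $\sigma-2\epsilon\ge1/\kappa$. In particular, $\hat U^{\mathsf T}OR$ is invertible.

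Define $b_1,b_\infty,B_x$ by the formulas of Section 3.1, using $\hat U$ and the true moments. Lemma 9 of [1] shows that $\Pr[w]=b_\infty^{\mathsf T}B_wb_1$ for all words $w$. Its expressions for these parameters also give
$$\hat U^{\mathsf T}P_{3,x,1}=B_xA,\qquad P_1^{\mathsf T}=b_\infty^{\mathsf T}A,\qquad \text{column }x\text{ of }A\ =\ B_xb_1 .$$

For $y\in\mathbb R^k$, define
$$\mu_y(w)=b_\infty^{\mathsf T}B_wy,\qquad \|y\|_*=\sup_{s\ge0}\sum_{|w|=s}|\mu_y(w)| .$$

**Lemma 9.** *For every $y\in\mathbb R^k$,*
$$|y|\le\sum_x|\mu_y(x)|\le\|y\|_*\le\kappa|y|,\qquad \sum_x\|B_xy\|_*=\|y\|_* .\tag{6.2}$$
*Moreover, $|\hat b_1-b_1|+|\hat b_\infty-b_\infty|+\sum_x\|\hat B_x-B_x\|\lesssim\epsilon$.*

*Proof.* Put $c=A^+y$. Then $\mu_y(w)=\sum_xc_x\Pr[xw]$, so $\|y\|_*\le\max_x|c_x|\le\kappa|y|$. The vector $(\mu_y(x))_x$ equals $P_{2,1}c$, which $\hat U^{\mathsf T}$ maps to $y$. This gives the first inequality.

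Since $\sum_x\mu_y(wx)=\mu_y(w)$, the sums defining $\|y\|_*$ are nondecreasing in $s$. The supremum is thus a limit, and the equality in (6.2) follows.

Applying (6.2) to coordinate vectors gives $\sum_x\|B_x\|\le k\kappa$. Also $|b_\infty|\le\kappa$ and $|\hat b_1-b_1|\le\epsilon$. The last claim now follows from $\|\hat A^+\|\le\kappa$ and the identities
$$\hat B_x-B_x=\big(\hat U^{\mathsf T}(\hat P_{3,x,1}-P_{3,x,1})-B_x(\hat A-A)\big)\hat A^+,$$
$$(\hat b_\infty-b_\infty)^{\mathsf T}=\big((\hat P_1-P_1)^{\mathsf T}-b_\infty^{\mathsf T}(\hat A-A)\big)\hat A^+ .\qquad∎$$

Since $\tau\le1/N$, we can fix $\delta$ with $\epsilon\le\delta\lesssim\epsilon$ such that, for every value of the noise,
$$|\tilde b_1-b_1|+|\hat b_\infty-b_\infty|+\sum_x\|\tilde B_x-B_x\|\le\delta .$$
We may assume that $\delta$ is smaller than any fixed inverse power of $n\kappa$, since otherwise Theorem 3 is again trivial.

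By (6.2), $\sum_x\|(\tilde B_x-B_x)y\|_*\le\kappa\delta\|y\|_*$. Expanding a product one factor at a time gives
$$\sum_{|w|=s}\|(\tilde B_w-B_w)y\|_*\le\big((1+\kappa\delta)^s-1\big)\|y\|_* .\tag{6.3}$$

Define the true state and the rescaled learned state after $j$ observations by
$$\beta_j=\frac{B_{x_{1:j}}b_1}{\Pr[x_{1:j}]},\qquad y_j=\frac{\tilde B_{x_{1:j}}\tilde b_1}{\Pr[x_{1:j}]}.$$
Then $\|\beta_j\|_*=1$. To a window $w=x_{j+1:j+s}$ we attach the matrices
$$G=\frac{B_w}{\Pr[w\mid x_{1:j}]},\qquad F=\frac{\tilde B_w}{\Pr[w\mid x_{1:j}]},$$
so that $\beta_{j+s}=G\beta_j$ and $y_{j+s}=Fy_j$.

Let $\angle(u,v)$ be the sine of the angle between $u$ and $v$, taken to be $1$ if either is zero. It satisfies the triangle inequality. Let $\operatorname{area}(F)$ be the product of the two largest singular values of $F$, taken to be zero if $k=1$. This is the norm of the exterior square of $F$. Hence it is submultiplicative, and
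$$\angle(Fu,Fv)\le\operatorname{area}(F)\,\frac{|u|\,|v|}{|Fu|\,|Fv|}.\tag{6.4}$$

Finally,
$$\ell_{j+1}\lesssim\angle(y_j,\beta_j)+\delta .\tag{6.5}$$
Indeed, some multiple $y$ of $y_j$ is within $\angle(y_j,\beta_j)$ of $\beta_j$. The vector $(\hat b_\infty^{\mathsf T}\tilde B_xy)_x$ is then at $L_1$ distance $\eta\lesssim\angle(y_j,\beta_j)+\delta$ from the true prediction. If $\eta\le1/2$, normalizing it leaves an error of at most $4\eta$. Otherwise $\ell_{j+1}\le2\le4\eta$.

### 6.4 Supporting Lemmas

The first lemma bounds the numerator in (6.4). The next two bound the denominator.

**Lemma 10 (Forgetting).** *There is a positive integer $s_0\lesssim1$ such that, for every value of the noise, every past and every window length $s$,*
$$\Pr\big[\operatorname{area}(F)>e^{-3s/s_0}\big]\lesssim e^{-s/(4s_0)} .$$
*The same holds for $G$.*

*Proof.* Fix the past $x_{1:j}$, and let $p(w)$ be the conditional probability of a continuation $w$. Fix $z$ with $\|z\|_*\le1$. For the random continuation $w$ of length $i$, put
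$$z_i=B_wz/p(w),\qquad r_i=\min_{c\in\mathbb R}\|z_i-c\beta_{j+i}\|_* .$$
By (6.2), both $\|z_i\|_*$ and $r_i$ are nonnegative supermartingales. We first show that
$$\mathbb E\sqrt{r_s}\lesssim s^{-1/10}.\tag{6.6}$$

Consider the planar vectors $V_w=(p(w),\mu_z(w))$, which satisfy $\sum_xV_{wx}=V_w$. The sums $\Phi_i=\sum_{|w|=i}|V_w|$ are nondecreasing and lie in $[1,2]$.

Suppose $p(w)>0$, and put $c=\mu_z(w)/p(w)$ and $a=\sqrt{1+c^2}$. The components of the vectors $V_{wx}$ orthogonal to $V_w$ have total length
$$\frac1a\sum_x|\mu_z(wx)-c\,p(wx)|\ \ge\ p(w)\,\frac{r_i}{\kappa a},$$
by (6.2) applied to $z_i-c\beta_{j+i}$. Write $g=r_i/(\kappa a)$. Minkowski's inequality gives
$$\sum_x|V_{wx}|-|V_w|\ge p(w)\big(\sqrt{a^2+g^2}-a\big)\ge p(w)\,\frac{g^2}{2a+g}.$$

If $\|z_i\|_*\le K$ with $K\ge1$, then $a\le2K$ and $g\le K$. In that case the right side is at least $p(w)r_i^2/(20\kappa^2K^3)$. Some $i<s$ has $\Phi_{i+1}-\Phi_i\le1/s$. For this $i$, splitting according to whether $\|z_i\|_*\le K$ gives
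$$\mathbb E\sqrt{r_s}\le\mathbb E\sqrt{r_i}\le(20\kappa^2K^3/s)^{1/4}+K^{-1/2}.$$
Taking $K=s^{1/5}$ proves (6.6).

The second singular value $\sigma_2(G)$ is at most the sum of the distances from the columns of $G$ to the line through $\beta_{j+s}$. Applying (6.6) to the coordinate vectors divided by $\kappa$ gives $\mathbb E\sqrt{\sigma_2(G)}\lesssim s^{-1/10}$.

When $\kappa\delta s\le1$, (6.2) and (6.3) give $\mathbb E\|F\|\lesssim1$ and $\mathbb E\|F-G\|\lesssim s\delta$. By Weyl's inequality and Cauchy–Schwarz,
$$\mathbb E\operatorname{area}(F)^{1/4}\lesssim\big(s^{-1/10}+\sqrt{s\delta}\big)^{1/2}.$$
For a suitable $s_0\lesssim1$ and sufficiently small $\delta$, the left side is at most $1/e$ at $s=s_0$, whatever the past.

Split a general window into pieces of length $s_0$ and one shorter piece. The shorter piece contributes a factor at most $(\mathbb E\|F\|)^{1/2}\lesssim1$. Submultiplicativity and successive conditioning give $\mathbb E\operatorname{area}(F)^{1/4}\lesssim e^{-s/s_0}$, and Markov's inequality finishes the proof. The argument for $G$ is the case of zero perturbation. ∎

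**Lemma 11 (Minimum modulus).** *Let $f$ be a polynomial with $f(0)=1$ and $|f|\le M$ on the complex disc $|z|\le2$. Let $\zeta\in[0,1]$ be a random variable with density at most $\Lambda$. Then*
$$\mathbb E\log\frac{M}{|f(\zeta)|}\le10\,(1+\log\Lambda)\log M .$$

*Proof.* Factor out the Blaschke product of the zeros $a$ in $|z|<2$. This gives
$$\log\frac M{|f(z)|}=h(z)+\sum_ag_a(z),\qquad g_a(z)=\log\left|\frac{4-\bar az}{2(z-a)}\right|\ge0,$$
where $h$ is nonnegative and harmonic on the open disc. At $z=0$ the terms sum to $\log M$. It is enough to compare the mean of each term with its value at zero.

Harnack's inequality gives $h(\zeta)\le3h(0)$. If $|a|\ge3/2$, the same inequality on $|z|<3/2$ gives $g_a(\zeta)\le5g_a(0)$.

If $|a|<3/2$, then $g_a(0)\ge\log(4/3)$ and $g_a(\zeta)\le\log(3/|\zeta-a|)$. Since $\Pr[|\zeta-a|<u]\le2\Lambda u$,
$$\mathbb Eg_a(\zeta)\le\log3+1+\log(2\Lambda)\le10(1+\log\Lambda)\,g_a(0).\qquad∎$$

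From now on, expectations are over both the noise and the test sequence. Define
$$D_j=(j+1)\kappa\delta-\mathbb E\log\|y_j\|_* .$$

**Lemma 12 (The learned state shrinks slowly).** *The sequence $D_j$ is nonnegative and nondecreasing, and $D_j\lesssim(j+1)\,\delta\log(1/\tau)$. For $u\ge1$,*
$$\Pr\big[\|y_j\|_*\le e^{-u}\big]\le\frac{3D_j}u,\qquad \Pr\big[\|y_{j+s}\|_*\le e^{-u}\|y_j\|_*\big]\le\frac{3(D_{j+s}-D_j)}u .\tag{6.7}$$

*Proof.* Regard $\theta=(b_1,(B_x)_x)$ as a point in a space of dimension $d=k+nk^2$, with norm $|b_1|+\sum_x\|B_x\|$. The smoothed parameter $\tilde\theta$ is uniform on a cube that lies within distance $\delta$ of $\theta$. Write $\tilde\theta=\theta+\zeta E$, where $E$ has norm $\delta$ and $\zeta\in[0,1]$.

Given $E$, the variable $\zeta$ has density proportional to $\zeta^{d-1}$ on an interval $I$. This density is at most $\Lambda=d/|I|$.

Let $r$ be the distance from $\tilde\theta$ to the boundary of the cube in the maximum norm. The entries of $E$ are at most $\delta\le1$ in absolute value, so $|I|\ge r$. Also $\Pr[r\le\tau v]\le dv$ for all $v>0$. Therefore
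$$\mathbb E\log\Lambda\le1+2\log d+\log(1/\tau).$$

For a word $w$ of length $j$ and positive probability, consider the polynomial
$$f_w(z)=b_\infty^{\mathsf T}B_w(z)\,b_1(z)\big/\Pr[w],$$
where $b_1(z)$ and $B_x(z)$ are the components of $\theta+zE$. Then $f_w(0)=1$. When $x_{1:j}=w$, we have $|f_w(\zeta)|=|b_\infty^{\mathsf T}y_j|\le\|y_j\|_*$.

Let $M_w$ be the maximum of $|f_w|$ on $|z|\le2$. Expand the product as in (6.3) and bound each power $z^i$ by $2^i$. This gives
$$\sum_w\Pr[w]\,M_w\le(1+2\kappa\delta)^{j+1}.$$
By Jensen's inequality, the mean of $\log M_w$ over $w$ is at most $2\kappa\delta(j+1)$ for every $E$. Apply Lemma 11, then average over $w$ and over $E$. The result is $-\mathbb E\log\|y_j\|_*\lesssim(j+1)\delta\log(1/\tau)$, which is the bound on $D_j$. In particular $y_j\ne0$ almost surely.

For the remaining claims, put $Y=e^{-\kappa\delta s}\|y_{j+s}\|_*/\|y_j\|_*$. By (6.2) and (6.3), $\mathbb EY\le1$. Hence
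$$0\le\mathbb E[Y-1-\log Y]\le D_{j+s}-D_j .$$
If $Y\le e^{-u}$ with $u\ge1$, then $Y-1-\log Y\ge u/3$. Markov's inequality gives the second bound in (6.7). The same argument with $Y=e^{-\kappa\delta(j+1)}\|y_j\|_*$ gives the first bound and $D_j\ge0$. ∎

### 6.5 Proof of Theorem 3

Put
$$a_j=\mathbb E\angle(y_j,\beta_j),\qquad s=\lceil4s_0\log(1/\delta)\rceil,\qquad \lambda=s\,\delta\log(1/\tau).$$
Since $\delta$ is small, $\kappa\delta(s+1)\le1$. Also $\lambda\lesssim(\log N)^{3/2}\log(1/\tau)/\sqrt N$. By (6.5), it suffices to bound the averages of the $a_j$, and in the stationary case each $a_j$, by $\lambda$ up to a power of $n\kappa$.

*First step: early times.* For any $y$ we have $\angle(y,\beta_j)\le\kappa|y-\beta_j|$. For $j\le s$, (6.3) and the bound on $\tilde b_1-b_1$ therefore give $a_j\lesssim s\delta$.

*Second step: time averages.* Let $F$ belong to the window of length $s$ after time $j$. By (6.3),
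$$\mathbb E|F\beta_j-\beta_{j+s}|\lesssim s\delta,\qquad\text{so}\qquad\mathbb E\angle(F\beta_j,\beta_{j+s})\lesssim s\delta .$$
Consider three events.

- $|F\beta_j|\ge1/(2\kappa)$. By the last display, this fails with probability $\lesssim s\delta$.
- $\operatorname{area}(F)\le\delta$. By Lemma 10, this fails with probability $\lesssim\delta$.
- $|Fy_j|\ge|y_j|/(e\kappa)$. By (6.2) and (6.7), this fails with probability at most $3(D_{j+s}-D_j)$.

When all three hold, (6.4) gives $\angle(Fy_j,F\beta_j)\lesssim\delta$. Consequently
$$a_{j+s}\lesssim s\delta+D_{j+s}-D_j .$$
Summed over $0\le j<t-s$, the differences telescope to at most $sD_{t-1}$. Together with the first step and Lemma 12, this gives
$$\frac1t\sum_{j<t}a_j\lesssim\lambda\qquad\text{for every }t\ge1 .\tag{6.8}$$
This proves the first assertion.

*Third step: individual times.* Assume stationarity, and fix $t\ge s$. By (6.8) at horizon $2t$, some $j<t$ has $a_{j+t}\lesssim\lambda$. Let $F$ and $G$ belong to the window $w=x_{j+1:j+t}$. This window has the same law as $x_{1:t}$, so
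$$a_t=\mathbb E\angle(F\tilde b_1,Gb_1)\le\mathbb E\angle(F\tilde b_1,Fy_j)+a_{j+t}+\mathbb E\angle(G\beta_j,Gb_1).\tag{6.9}$$

Put $Z=\Pr[w\mid x_{1:j}]/\Pr[w]$. By stationarity, the mean of $\Pr[w\mid x_{1:j}]$ over pasts is $\Pr[w]$. Using $|\beta_j|\le1$ and (6.2),
$$\mathbb EZ\le\sum_{|w|=t}\max_{x_{1:j}}\Pr[w\mid x_{1:j}]\le\sum_{|w|=t}|B_w^{\mathsf T}b_\infty|\le k\kappa .$$
Note that $\|Gb_1\|_*=1/Z$, and that $ZF\tilde b_1$ has the same law as $y_t$.

Take $u=t/(2s_0)$, so that $u\ge2\log(1/\delta)$. By Markov's inequality and Lemmas 10 and 12, the bounds
$$Z\le e^u,\qquad \|ZF\tilde b_1\|_*\ge e^{-u},\qquad \|Fy_j\|_*\ge e^{-u}\|y_j\|_*,\qquad \operatorname{area}(F),\ \operatorname{area}(G)\le e^{-6u}$$
hold together, except with probability $\lesssim\delta+D_{2t}/u\lesssim\lambda$.

When they hold, (6.4) shows that the first and last angles on the right of (6.9) are $\lesssim e^{-3u}\le\delta$. Hence $a_t\lesssim\lambda$. ∎

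## 7 Appendix II: An Example of Learning with Too Large a Rank

We prove Proposition 4. Let the symbols be $\pm1$. For nonempty $I\subseteq\{1,2,3\}$, let $m_I$ be the empirical mean of $\prod_{i\in I}x_i$. The seven variables $\sqrt N\,m_I$ converge jointly to independent standard Gaussians.

Represent a vector $v$ indexed by symbols as $(\sum_xv_x,\ \sum_xx\,v_x)$. In these coordinates, whenever $m_{12}\ne m_1m_2$, the algorithm returns
$$\hat b_1=\begin{pmatrix}1\\ m_1\end{pmatrix},\qquad \hat b_\infty=\begin{pmatrix}1\\0\end{pmatrix},\qquad \hat B_x=\frac12\begin{pmatrix}1&x\\ p_x&q_x\end{pmatrix},$$
where
$$q_x=\frac{m_{13}+xm_{123}-m_1(m_3+xm_{23})}{m_{12}-m_1m_2},\qquad p_x=m_3+xm_{23}-q_xm_2 .$$

Suppose that $\sqrt N(m_1,m_{12},m_{13})$ lies in a small fixed neighbourhood of $(3,1,20)$, and that the other four scaled moments lie in a small fixed neighbourhood of zero. For large $N$ this event has probability bounded below, and it implies
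$$|q_x|\ge10,\qquad |p_x|\le N^{-1/2},\qquad |m_1|\ge2N^{-1/2}.$$
Smoothing changes each entry by $O(1/N)$.

Let $u$ be the ratio of the second coordinate of the state to the first, with $u=\infty$ allowed. Initially $|u|\ge N^{-1/2}$. While this holds, either symbol produces a new ratio $u'$ with
$$|u'|\ge\frac{7|u|}{1+|u|}.$$
So $|u|$ grows by a factor of at least $7/4$ per step until it reaches $3$, and it never falls below $3$ afterwards. This takes $O(\log N)$ steps.

From then on, the predicted weights of the two symbols are proportional to $1\pm u+O((1+|u|)/N)$, and they have opposite signs. The prediction is therefore undefined or has a negative entry. In either case $\ell_t\ge1$. ∎
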